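\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\op}{\mathcal L}
\newcommand{\F}{\mathfrak F}
\newcommand{\one}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\title{Singular Control with State Constraints and Regime-Switching:
Exact Uniqueness Criteria for Monotone Viscosity Solutions}
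\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quasi-variational inequalities of a singular control problem for a
regime-switching diffusion constrained to the positive orthant. The coefficients
are locally Lipschitz, with no growth or nondegeneracy condition. The marginal
yield is continuous, nonnegative and nonincreasing, and the value function is
finite. In any growth class containing the value function, we prove that the
monotone constrained viscosity solution is unique if and only if the system with
zero yield has no nontrivial nonnegative monotone solution in that class. When
this holds, we classify all monotone solutions, whatever their growth. For
polynomial growth we obtain a sharp integral test that replaces the boundedness
condition of Song and Zhu. For positively homogeneous coefficients we find the
exponent at which uniqueness is lost, and we compute it for switching geometric
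Brownian motions.
\end{abstract}

\section{Introduction}\label{sect-intro}

We consider a controlled process
\[
X(t)=x+\int_0^t b(X(s),\al(s))ds+\int_0^t\sigma(X(s),\al(s))dW(s)-Z(t)
\]
that must remain in $S=(0,\infty)^n$. Here $W$ is a Brownian motion, $\al$ is a
finite Markov chain, and the control $Z$ has nondecreasing components. Each unit
of $Z_i$ earns a state- and regime-dependent yield $f_i$, and $V$ denotes the
maximal expected discounted reward. Dynamic programming leads to a coupled system
of quasi-variational inequalities with a state constraint boundary condition. We
ask when this system determines $V$.

Constrained viscosity solutions go back to Soner \cite{Soner}. For singular
control, uniqueness was proved by Atar and Budhiraja \cite{AB} for Brownian motion
in a cone. Atar, Budhiraja and Williams \cite{ABW} found a necessary and
sufficient condition on compact convex domains, where growth at infinity plays no
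role. Comparison results in the polynomial growth class are available for
reflection control \cite{BISW} and for a dividend problem with random
profitability \cite{RRS}. The viscosity property for harvesting models is
established in \cite{SSZ,HTPY}. In the dividend problem of \cite{AM} the equation
has infinitely many solutions, and the value is identified as the smallest
supersolution.

The closest work is that of Song and Zhu \cite{SZ}, who formulated the present
problem. Their main result, \cite[Theorem 5.5]{SZ}, asserts that $V$ is the unique
constrained viscosity solution (of polynomial growth) if $b$ and $\sigma$ are
globally Lipschitz and
\begin{equation}\label{SZ-cond}
b(x,\al)\cdot\one\le\kappa_0,\qquad |\sigma(x,\al)'\one|\le\kappa_0,
\qquad\text{where }\one=(1,\dots,1)'.
\end{equation}
This excludes geometric Brownian motion and the stochastic Lotka--Volterra model.

We remove \eqref{SZ-cond} and determine when uniqueness holds. We assume that
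$b,\sigma$ are locally Lipschitz on $\bar S$, that $f\ge0$ is continuous and
nonincreasing, and that admissible controls exist and $V$ is finite.
Remark~\ref{rem-convention} records two points where the formulation differs from
\cite{SZ}. A solution is called \emph{monotone} if it is nondecreasing and upper
semicontinuous. All continuous solutions are monotone, and so is the upper
envelope $V^*$. The results are as follows.
\begin{enumerate}
\item In any growth class containing $V$, the function $V^*$ is the only monotone
solution if and only if the system with $f=0$ has no nonzero nonnegative monotone
solution in that class. This condition does not involve $f$. When it holds, the
inequalities $h\le u\le h+V^*$ give a bijection between all monotone solutions $u$
and all nonnegative monotone zero-yield solutions $h$ (Theorem~\ref{thm-main}).
There is a parallel criterion for the comparison principle, which applies to
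nonmonotone solutions too (Theorem~\ref{thm-comparison}).
\item Replace $\kappa_0$ in \eqref{SZ-cond} by $\rho(\one\cdot x)$, where $\rho>0$
has a bounded continuous derivative. Uniqueness in the polynomial class holds for
all such models with $V$ of polynomial growth if and only if
$\limsup_{R\to\infty}(\log R)^{-1}\int_0^R ds/\rho(s)=\infty$
(Theorem~\ref{thm-integral}). The setting of \cite{SZ} is that of constant $\rho$.
\item If $b$ and $\sigma$ are positively homogeneous of degree one, there is an
exponent $\ga_*$, defined by a problem in a cube, with the following property. In
a class $O(1+|x|^\ga)$ containing $V$, uniqueness holds exactly when $\ga<\ga_*$
(Theorem~\ref{thm-homogeneous}).
\end{enumerate}
Uniqueness is understood up to semicontinuous envelopes. This is unavoidable:
Example~\ref{exm-disc} satisfies the hypotheses of \cite{SZ} and has a
discontinuous value function. If the coefficients leave the orthant invariant, we
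show that the condition in item 1 makes $V$ continuous up to the boundary.

The main step is to show that a subsolution minus a supersolution, suitably
regularized, is a zero-yield subsolution \emph{up to the boundary}. We use Soner's
inward shift, as in \cite{AB,SZ}, with monotonicity taking the place of the
continuity that this device normally requires. Perron's method
\cite{Ishii,IK} then turns subsolutions into solutions. The use of Lyapunov
functions for Liouville properties is due to Khas'minskii; see \cite{BC} for
Bellman equations. The bijection in item 1 is modeled on the Riesz decomposition,
and item 2 is in the spirit of T\"acklind's test for the heat equation.

Section~\ref{sect-formulation} sets up the problem, and Section~\ref{sect-prelim}
gives the dynamic programming inequalities. Existence is treated in
Section~\ref{sect-existence} and uniqueness in Section~\ref{sect-uniqueness}.
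Section~\ref{sect-growth} contains the explicit criteria, and
Section~\ref{sect-remarks} some closing remarks.

For vectors, $x\le y$ and $x<y$ mean that the inequality holds in every
coordinate, and monotonicity refers to this order. We write $|x|_\infty=\max_i|x_i|$
and $K_R=[0,R)^n$. The $i$th unit vector is $e_i$, and $\sigma_i$ is the $i$th row
of $\sigma$. Matrices carry the Frobenius norm. The upper and lower semicontinuous
(usc, lsc) envelopes of $u$ are $u^*$ and $u_*$. For a function $u(x,\al)$, the
symbol $u(x)$ denotes the vector $(u(x,\al))_\al$. Constants $C$ may change from
line to line.

\section{Formulation}\label{sect-formulation}

Let $W$ be a $d$-dimensional Brownian motion and $\al(\cdot)$ an independent Markov
chain on $\M=\{1,\dots,m\}$ with generator $Q=(q_{ij})$. We work on their canonical
space, with the augmented natural filtration $(\F_t)$. Fix $r>0$. For
$(x,\al)\in S\times\M$ the state equation is
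\begin{equation}\label{state}
dX(t)=b(X(t),\al(t))dt+\sigma(X(t),\al(t))dW(t)-dZ(t),\quad X(0-)=x,\ \al(0)=\al.
\end{equation}
The admissible set $\A_{x,\al}$ consists of the adapted, c\`adl\`ag, nondecreasing
processes $Z$ with $Z(0-)=0$ and $\ex\int_{[0,\infty)}e^{-rs}\one\cdot dZ(s)<\infty$
for which \eqref{state} has a solution with $X(t)\in S$ for all $t\ge0$. Put
\begin{equation}\label{value}
J(x,\al,Z)=\ex\int_{[0,\infty)}e^{-rs}f(X(s-),\al(s))\cdot dZ(s),\qquad
V(x,\al)=\sup_{Z\in\A_{x,\al}}J(x,\al,Z).
\end{equation}
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $b(\cdot,\al)$ and $\sigma(\cdot,\al)$ are locally Lipschitz on $\bar S$.
\item[(A2)] $f:\bar S\times\M\to[0,\infty)^n$ is continuous and nonincreasing in $x$.
\item[(A3)] $\A_{x,\al}\ne\emptyset$ and $V(x,\al)<\infty$ for all $(x,\al)\in S\times\M$.
\end{itemize}
The uncontrolled process is allowed to leave $S$. Only for statements about
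continuity do we use the invariance condition
\begin{equation}\label{invariance}
b_i(x,\al)\ge0\ \text{ and }\ \sigma_i(x,\al)=0
\quad\text{whenever }x\in\bar S,\ x_i=0 .
\end{equation}

\begin{rem}\label{rem-convention}
In \cite{SZ} a sign is imposed only on $f(0,\al)$, whereas we take $f\ge0$
everywhere. Also, the yield there is evaluated at $\al(s-)$. The two rewards agree
if $f$ does not depend on the regime, or if $Z$ does not jump when the chain does.
In other cases $\al(s-)$ would let the controller sell at the old price after
seeing the new regime, an option that the system below does not describe.
\end{rem}

Define
\begin{align*}
\op\psi(x,\al)&=\tfrac12\tr(\sigma\sigma'(x,\al)D^2\psi(x,\al))
 +b(x,\al)\cdot D\psi(x,\al)+\sum_j q_{\al j}\psi(x,j),\\
F_\al(x,\xi,p,A)&=r\xi_\al-\tfrac12\tr(\sigma\sigma'(x,\al)A)-b(x,\al)\cdot p
 -\sum_j q_{\al j}\xi_j .
\end{align*}
The function $F_\al$ is linear in $(\xi,p,A)$ and nonincreasing in $\xi_j$ for
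$j\ne\al$. The system of quasi-variational inequalities is
\begin{equation}\label{qvi}
\min\Big\{F_\al(x,u(x),Du(x,\al),D^2u(x,\al)),\
\min_i\{D_{x_i}u(x,\al)-f_i(x,\al)\}\Big\}=0 .
\end{equation}
Taking $f=0$ gives the \emph{zero-yield system}
\begin{equation}\label{qvi0}
\min\Big\{F_\al(x,h(x),Dh(x,\al),D^2h(x,\al)),\ \min_i D_{x_i}h(x,\al)\Big\}=0 .
\end{equation}
A \emph{weight} is a usc function $w:\bar S\times\M\to[1,\infty)$. The growth class
$O(w)$ consists of the functions $u$ with $|u|\le Cw$ for some $C$.

\section{Some Preliminary Results}\label{sect-prelim}

The results of this section and Theorem~\ref{thm-existence} are counterparts of
results in \cite[Sections 3 and 4]{SZ}, which follow the weak dynamic programming
approach of \cite{BT}. We prove them because of Remark~\ref{rem-convention}, and
because (A3) provides no controls at boundary points.

\begin{lem}\label{lem-restart}
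Let $\bar x\le x$ be points of $S$, and let $\zeta$ be the uncontrolled process
started at $(\bar x,\al)$. Let $\theta>0$ be a bounded stopping time such that
$\zeta$ stays in a fixed compact subset of $S\cap K_R$ on $[0,\theta]$. Let
$Y\le\zeta(\theta)$ be $\F_\theta$-measurable with finitely many values, all in
$S$. Then
\[
V(x,\al)\ge f(x,\al)\cdot(x-\bar x)
+\ex\Big[e^{-r\theta}\big(V(Y,\al(\theta))-\omega_R(|\zeta(\theta)-Y|)\big)\Big],
\]
where $\omega_R$ is $R\sqrt n$ times the modulus of continuity of $f$ on $\bar K_R$.
\end{lem}

\begin{proof}
Push the state to $\bar x$ at time $0$ and wait until $\theta$. Then push it to $Y$
and follow an $\e$-optimal control for $(Y,\al(\theta))$, driven by the shifted
noise. Only finitely many controls are involved, so the result is admissible by the
strong Markov property of $(W,\al)$. The push at $\theta$ earns a nonnegative
amount. It merges with the initial jump of the $\e$-optimal control, which has norm
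at most $R\sqrt n$ and is now priced at $\zeta(\theta)$ instead of $Y$. This costs
at most $\omega_R(|\zeta(\theta)-Y|)$. Let $\e\to0$.
\end{proof}

\begin{prop}\label{prop-monotone}
For $y<x$ in $S$ and $\al\in\M$,
\begin{equation}\label{increase}
V(x,\al)\ge f(x,\al)\cdot(x-y)+V(y,\al).
\end{equation}
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem-restart} with $\bar x=y+2\delta\one\le x$ and $Y=y$. Take for
$\theta$ the minimum of $t$ and the exit time of $\zeta$ from the ball of radius
$\delta$ about $\bar x$. Let $t\downarrow0$, and then $\delta\downarrow0$.
\end{proof}

Hence $V$ is bounded on bounded sets. We extend it to $\partial S$ by
$V(x,\al)=\lim_{\e\downarrow0}V(x+\e\one,\al)$. By \eqref{increase},
\[
V^*(x)=\lim_{\e\downarrow0}V(x+\e\one)\ \text{ on }\bar S,\qquad
V_*(x)=\lim_{\e\downarrow0}V(x-\e\one)\ \text{ in }S.
\]
Passing to the limit, \eqref{increase} holds for all $y\le x$ with $V^*$ on
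$\bar S$, and with $V_*$ in $S$. Each line parallel to $\one$ contains at most
countably many points of $S$ where $V^*\ne V_*$. Thus $V^*=V_*$ almost everywhere.

\begin{prop}\label{prop-DPP}
Let $(x,\al)\in S\times\M$. If $\zeta$ and $\theta$ are as in
Lemma~\ref{lem-restart} with $\bar x=x$, then
\begin{equation}\label{DPP1}
V(x,\al)\ge\ex\big[e^{-r\theta}V_*(\zeta(\theta),\al(\theta))\big].
\end{equation}
For every $Z\in\A_{x,\al}$ and every bounded stopping time $\theta$,
\begin{equation}\label{DPP2}
J(x,\al,Z)\le\ex\Big[\int_{[0,\theta]}e^{-rs}f(X(s-),\al(s))\cdot dZ(s)
+e^{-r\theta}V^*(X(\theta),\al(\theta))\Big].
\end{equation}
\end{prop}

\begin{proof}
For \eqref{DPP1}, let $Y$ in Lemma~\ref{lem-restart} be $\zeta(\theta)$ rounded down
to the grid $2^{-k}\mathbb Z^n$, let $k\to\infty$, and use Fatou's lemma.
Inequality \eqref{DPP2} is the usual conditioning argument (cf.\ \cite{CTT}). Under
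almost every regular conditional probability given $\F_\theta$, the shifted noise
is a Brownian motion and an independent chain started at $\al(\theta)$, and
$Z(\theta+\cdot)-Z(\theta)$ is admissible for $(X(\theta),\al(\theta))$. Its reward
is therefore at most $V(X(\theta),\al(\theta))\le V^*(X(\theta),\al(\theta))$.
\end{proof}

\begin{prop}\label{prop-verification}
If $\Phi\ge0$ is $C^2$ on $\bar S$, $(r-\op)\Phi\ge0$ and $D\Phi\ge f$, then
$V\le\Phi$. The finiteness of $V$ need not be assumed here.
\end{prop}

\begin{proof}
Since $f$ is nonincreasing, integration along a segment gives
\begin{equation}\label{jump}
\Phi(x,j)-\Phi(y,j)\ge f(x,j)\cdot(x-y)\qquad\text{for }y\le x .
\end{equation}
Apply It\^o's formula to $e^{-rt}\Phi(X(t),\al(t))$ up to
$\tau_k=k\wedge\inf\{t:|X(t)|\ge k\}$. At a common jump of $\al$ and $Z$, change the
regime first. By \eqref{jump}, the expected reward on $[0,\tau_k]$ is at most
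$\Phi(x,\al)$. Let $k\to\infty$.
\end{proof}

\section{Viscosity Solution: Existence}\label{sect-existence}

We use the notion of \cite[Definition 4.1]{SZ}, written in local form. A function
$\vphi\in C^2(\rr^n)$ \emph{touches} $g$ from above at $x_0$ if $g-\vphi$ has a
local maximum equal to $0$ at $x_0$, relative to the domain of $g$. Touching from
below is defined with a minimum. Adding $\pm|x-x_0|^4$ to $\vphi$ makes the
extremum strict.

\begin{defn}\label{defn-visc}
Let $G$ be $\bar S$ or $K_R$. Unless stated otherwise, $G=\bar S$.
\begin{itemize}
\item[(i)] A usc function $u:G\times\M\to\rr$ is a \emph{subsolution} of
\eqref{qvi} if
\[
F_\ell(x_0,u(x_0),D\vphi(x_0),D^2\vphi(x_0))\le0
\]
whenever $\vphi$ touches $u(\cdot,\ell)$ from above at $x_0\in G$ and
$D\vphi(x_0)>f(x_0,\ell)$.
\item[(ii)] An lsc function $v$ on $(G\cap S)\times\M$, bounded on bounded sets, is
a \emph{supersolution} if
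\[
F_\ell(x_0,v(x_0),D\vphi(x_0),D^2\vphi(x_0))\ge0
\quad\text{and}\quad D\vphi(x_0)\ge f(x_0,\ell)
\]
whenever $\vphi$ touches $v(\cdot,\ell)$ from below at $x_0\in G\cap S$.
\item[(iii)] A locally bounded function $u$ on $G\times\M$ is a \emph{constrained
viscosity solution}, or simply a solution, if $u^*$ is a subsolution and the
restriction of $u_*$ to $G\cap S$ is a supersolution. It is a \emph{monotone
solution} if it is also usc and nondecreasing in $x$.
\end{itemize}
\end{defn}

Because $F_\ell$ is nonincreasing in $\xi_j$ for $j\ne\ell$, the subsolution
inequality survives any limit in which the $\ell$th component converges and the
others satisfy $\limsup\xi_j\le u(x_0,j)$. The symmetric statement holds for
supersolutions. Hence the inequalities extend to the closed semijets
$\bar J^{2,\pm}$. For the same reason the two stability results
\cite[Lemmas 4.2 and 6.1]{CIL} apply to our systems (see also \cite{IK}):
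\begin{itemize}
\item the usc envelope of a supremum of subsolutions is a subsolution, if finite;
\item finite upper (lower) half-relaxed limits of subsolutions (supersolutions)
satisfy the subsolution (supersolution) inequalities.
\end{itemize}

\begin{lem}\label{lem-super-monotone}
Every supersolution $v$ is nondecreasing in $S$.
\end{lem}

\begin{proof}
Fix a regime, and suppose that $v(x+te_i)+\delta/t<v(x)$ for some $t,\delta>0$.
Write $z^\perp$ for the coordinates of $z$ other than the $i$th. Minimize
\[
v(z)+k|z^\perp-x^\perp|^2+\frac{\delta}{x_i+2t-z_i}
\]
over a cylinder $\{x_i\le z_i<x_i+2t,\ |z^\perp-x^\perp|\le a\}\subset S$. The
minimum is at most $v(x+te_i)+\delta/t$. For large $k$ the minimizer is not on the
lateral side, and by lower semicontinuity it is not on the base. We obtain a test
function touching $v$ from below with negative $i$th derivative. This contradicts
$f_i\ge0$.
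\end{proof}

In particular, continuous solutions are monotone. For a supersolution $v$ put
\[
v^+(x)=\lim_{\e\downarrow0}v(x+\e\one),\qquad
v^-(x)=\liminf_{S\ni y\to x}v(y),\qquad x\in\bar S .
\]
Then $v^+$ is usc and nondecreasing, and $(v^+)_*=v^-=v$ in $S$. If $u$ is a
monotone solution, then $(u_*)^+=u$.

The next example shows why discontinuous solutions must be admitted.

\begin{exm}\label{exm-disc}
Let $n=2$, $r=1$, $f=\one$, $\sigma=0$ and $b(x)=(-g(x_2),\beta(x_2))'$ in every
regime. Here $g\ge0$ is Lipschitz, positive exactly on $(1,2)$, and has integral
$1$. The function $\beta$ is Lipschitz and nondecreasing, with $\beta=1$ on $[0,2]$
and $\beta=100$ on $[3,\infty)$. Pushing $X_2$ into $(0,1]$ and holding it there is
admissible, and \eqref{SZ-cond} holds. Proposition~\ref{prop-verification} gives
$V\le x_1+x_2+100$.

Let $\Gamma(t)=\int_t^\infty g$. The quantity $X_1-\Gamma(X_2)$ is constant along
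the free motion and cannot increase under control. If $x_1\le\Gamma(x_2)$, the
constraint $X_1>0$ therefore forces $X_2<2$ forever. Then
$\one\cdot Z(t)\le x_1+x_2+t$, and so $V\le x_1+x_2+1$. If $x_1>\Gamma(x_2)$ and
$x_2\le3$, we may wait until $X_2=3$ and hold it there, so that
$V\ge100e^{-3}>4$. At $x=(1,1/2)$ we obtain $V\le5/2$ and $V^*>4$.

By Theorem~\ref{thm-existence}, $V$ and $V^*$ are distinct solutions of linear
growth. Thus the pointwise comparison stated in \cite[Theorem 5.3]{SZ}, which would
give $V^*\le V_*$, needs a further hypothesis such as \eqref{invariance}.
\hfill$\Box$
\end{exm}

\begin{thm}\label{thm-existence}
The value function $V$ is a constrained viscosity solution of \eqref{qvi}, and
$V^*$ is a monotone solution. In particular, taking $f=0$, the zero function solves
\eqref{qvi0}.
\end{thm}

Since $(V^*)_*=V_*$ in $S$, the theorem follows from the next two propositions.

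\begin{prop}
The function $V_*$ is a supersolution of \eqref{qvi}.
\end{prop}

\begin{proof}
Let $\vphi$ touch $V_*(\cdot,\ell)$ from below at $x_0\in S$. By \eqref{increase}
for $V_*$, we have $\vphi(x_0)-\vphi(x_0-te_i)\ge tf_i(x_0,\ell)$ for small $t>0$.
Hence $D\vphi(x_0)\ge f(x_0,\ell)$.

Suppose that the inequality for $F_\ell$ fails. Put $\psi(\cdot,\ell)=\vphi$ and
$\psi(\cdot,j)=V_*(x_0,j)-\eta$ for $j\ne\ell$. For small $\eta>0$ there are $a>0$
and a closed ball $N\subset S$ about $x_0$ on which $\psi\le V_*$ and
$(r-\op)\psi(\cdot,\ell)\le-a$. Choose $x_k\to x_0$ with
$V(x_k,\ell)\to\vphi(x_0)$. Let $\theta_k$ be the minimum of $1$, the first
switching time, and the exit time from $N$ of the uncontrolled process started at
$(x_k,\ell)$. By \eqref{DPP1} and Dynkin's formula,
\[
V(x_k,\ell)\ge\vphi(x_k)+ae^{-r}\ex\theta_k .
\]
The coefficients are bounded on $N$, so $\liminf_k\ex\theta_k>0$. This is a
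contradiction.
\end{proof}

\begin{prop}
The function $V^*$ is a subsolution of \eqref{qvi} on $\bar S$.
\end{prop}

\begin{proof}
Let $\vphi$ touch $V^*(\cdot,\ell)$ strictly from above at $x_0\in\bar S$, with
$D\vphi(x_0)>f(x_0,\ell)$. Suppose that $F_\ell>0$ there. Put
$\psi(\cdot,\ell)=\vphi$ and $\psi(\cdot,j)=V^*(x_0,j)+\eta$ for $j\ne\ell$. For
small $\eta>0$ we can choose $\delta>0$, and then $a>0$, such that on
$N=\{x\in\bar S:|x-x_0|\le\delta\}$,
\[
(r-\op)\psi(\cdot,\ell)\ge a,\qquad D\vphi\ge f(\cdot,\ell),\qquad\psi\ge V^*,
\]
and $\psi(x,j)\ge V^*(x,j)+a$ whenever $j\ne\ell$ or $|x-x_0|=\delta$.

Take $x\in S$ with $|x-x_0|<\delta$, and $Z\in\A_{x,\ell}$. Let $\theta$ be the
minimum of $1$, the first switching time, and $\inf\{t\ge0:|X(t)-x_0|\ge\delta\}$.
We define a point $Y\in N$ on the segment from $X(\theta-)$ to $X(\theta)$. If
$\al(\theta)\ne\ell$, let $Y=X(\theta-)$. If $\al(\theta)=\ell$ and
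$|X(\theta)-x_0|\ge\delta$, let $Y$ be the first point of the segment at distance
$\delta$ from $x_0$. Otherwise let $Y=X(\theta)$.

Let $\tilde Z$ be $Z$ with its jump at $\theta$ replaced by $X(\theta-)-Y$. On
$[0,\theta]$ this control acts only in regime $\ell$ and keeps the state in the
convex set $N$. It\^o's formula and the argument for \eqref{jump} give
\[
\vphi(x)\ge\ex\Big[\int_{[0,\theta]}e^{-rs}f(X(s-),\al(s))\cdot d\tilde Z(s)
+a\int_0^\theta e^{-rs}ds+e^{-r\theta}\psi(Y,\al(\theta))\Big].
\]
Since $X(\theta)\le Y\le X(\theta-)$, (A2) and \eqref{increase} for $V^*$ yield
\[
\psi(Y,\al(\theta))\ge aI_{\{\theta<1\}}
+f(X(\theta-),\al(\theta))\cdot(Y-X(\theta))+V^*(X(\theta),\al(\theta)).
\]
Combining these with \eqref{DPP2}, we get $\vphi(x)\ge J(x,\ell,Z)+ae^{-r}$. Take
the supremum over $Z$, put $x=x_0+\e\one$, and let $\e\downarrow0$. The result
contradicts $\vphi(x_0)=V^*(x_0,\ell)$.
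\end{proof}

\section{Viscosity Solution: Uniqueness}\label{sect-uniqueness}

We first recall the form of the Crandall--Ishii lemma that we need
\cite[Theorem 3.2]{CIL}.

\begin{lem}\label{lem-CI}
Let $u$ be usc and $v$ lsc on locally compact subsets of $\rr^n$. Let
$\vphi\in C^2$, $k>0$ and $c\in\rr^n$. Suppose that
$u(x)-v(y)-\vphi(x)-\frac k2|x-y+c|^2$ has a local maximum at $(x,y)$, and put
$p=k(x-y+c)$. Then there are symmetric matrices $A,B$ with
\begin{gather*}
(p+D\vphi(x),A+D^2\vphi(x))\in\bar J^{2,+}u(x),\qquad(p,B)\in\bar J^{2,-}v(y),\\
\begin{pmatrix}A&0\\0&-B\end{pmatrix}\le3k\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\end{gather*}
\end{lem}

If $L$ is a Lipschitz constant of $b$ and $\sigma$ on a set containing $x$ and $y$,
the matrix inequality implies
\begin{equation}\label{error}
\begin{aligned}
E&:=(b(x,\ell)-b(y,\ell))\cdot p
+\tfrac12\tr\big(\sigma\sigma'(x,\ell)A-\sigma\sigma'(y,\ell)B\big)\\
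&\le L|x-y||p|+\tfrac32kL^2|x-y|^2 .
\end{aligned}
\end{equation}
The next lemma links \eqref{qvi} to \eqref{qvi0}.

\begin{lem}\label{lem-difference}
Let $u$ be a subsolution and $v$ a supersolution of \eqref{qvi}.
\begin{itemize}
\item[\rm(a)] $(u-v^+)^*$ is a subsolution of \eqref{qvi0} on $\bar S$.
\item[\rm(b)] If \eqref{invariance} holds, then so is $u-v^-$.
\item[\rm(c)] If $v_0$ is a supersolution of \eqref{qvi0}, then $v+v_0$ is a
supersolution of \eqref{qvi}.
\end{itemize}
\end{lem}

\begin{proof}
In (a) and (b) let $g$ denote the function in question. Suppose that
$g(\cdot,\ell)-\vphi$ has the strict maximum $0$ at $x_0$ over
$N=\{x\in\bar S:|x-x_0|\le a\}$, and that $D\vphi(x_0)>0$. We must show that
\begin{equation}\label{goal}
F_\ell(x_0,g(x_0),D\vphi(x_0),D^2\vphi(x_0))\le0 .
\end{equation}

(a) Put
\[
M(\e)=\max_{x\in N}\,[u(x,\ell)-v(x+\e\one,\ell)-\vphi(x)].
\]
By Lemma~\ref{lem-super-monotone}, as $\e\downarrow0$ the number $M(\e)$ increases
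to $\sup_N[(u-v^+)(\cdot,\ell)-\vphi]=0$. Fix $\delta>0$. Let $(x_\e,y_\e)$ maximize
\[
u(x,\ell)-v(y,\ell)-\vphi(x)-\frac{\delta}{2\e^2}|x-y+\e\one|^2
\]
over the compact set $\{x\in N,\ |x-y+\e\one|\le\e/2\}$. On this set
$y\ge x+\frac\e2\one$. Hence $y\in S$, and
\begin{equation}\label{all-regimes}
u(x,j)-v(y,j)\le u(x,j)-v(x+\tfrac\e2\one,j)\le g(x,j)\qquad\text{for all }j\in\M .
\end{equation}
With $z_\e=(x_\e-y_\e+\e\one)/\e$ we obtain
\[
M(\e)+\tfrac\delta2|z_\e|^2\le u(x_\e,\ell)-v(y_\e,\ell)-\vphi(x_\e)
\le g(x_\e,\ell)-\vphi(x_\e)\le0 .
\]
It follows that $z_\e\to0$, that $x_\e,y_\e\to x_0$, and that
$u(x_\e,\ell)-v(y_\e,\ell)\to g(x_0,\ell)$. In particular, for small $\e$ the
maximum is a local maximum relative to $\bar S\times S$.

Apply Lemma~\ref{lem-CI} with $k=\delta/\e^2$, so that $p=\delta z_\e/\e$. The
supersolution property gives $p\ge f(y_\e,\ell)$. Since $f$ is continuous and
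$D\vphi(x_0)>0$, we have $p+D\vphi(x_\e)>f(x_\e,\ell)$ for small $\e$. Thus the
inequality for $F_\ell$ holds for $u$ as well as for $v$. Subtracting the two,
\begin{equation}\label{subtract}
F_\ell\big(x_\e,u(x_\e)-v(y_\e),D\vphi(x_\e),D^2\vphi(x_\e)\big)\le E .
\end{equation}
As $|x_\e-y_\e|\le(\sqrt n+1)\e$, the bound \eqref{error} gives $E\le C\delta$, with
$C$ independent of $\e$ and $\delta$. Let $\e\to0$, using \eqref{all-regimes} for
$j\ne\ell$. Then let $\delta\to0$. This proves \eqref{goal}.

(b) We combine a barrier with a linear term of the kind used for Neumann problems
\cite[Section 7]{CIL}. Choose $R$ with $N\subset K_R$, and put
\[
\Theta(y)=\sum_i\log(R/y_i),\qquad c_0=1+\max_i f_i(0,\ell).
\]
By \eqref{invariance} and (A1), $b_i(y,\ell)\ge-Cy_i$ and
$|\sigma_i(y,\ell)|\le Cy_i$ on $N$. Hence $\Theta\ge0$ and
$\op\Theta(\cdot,\ell)\le C$ on $N\cap S$. Pick $\bar y_\e\in N\cap S$ with
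$|\bar y_\e-x_0|\le\e$ and $v(\bar y_\e,\ell)\le v^-(x_0,\ell)+\e$. Then pick
$\kappa\in(0,\e^2]$ with $\kappa\Theta(\bar y_\e)\le\e$. The function
\[
u(x,\ell)-v(y,\ell)-\kappa\Theta(y)-\vphi(x)-\frac1{2\e}|x-y+c_0\e\one|^2
\]
attains its maximum over $N\times(N\cap S)$ at some $(x_\e,y_\e)$, because $\Theta$
blows up at $\partial S$. Evaluation at $(x_0,\bar y_\e)$ shows that the maximum is
at least $-C\e$. Therefore $x_\e-y_\e\to0$, and every limit point $\hat x$
satisfies $g(\hat x,\ell)-\vphi(\hat x)\ge0$. By strictness,
\[
x_\e,y_\e\to x_0,\qquad|x_\e-y_\e|^2/\e\to0,\qquad
u(x_\e,\ell)-v(y_\e,\ell)\to g(x_0,\ell).
\]

Apply Lemma~\ref{lem-CI} to $u(\cdot,\ell)$ and $v(\cdot,\ell)+\kappa\Theta$ with
$k=1/\e$. Now $p=(x_\e-y_\e)/\e+c_0\one$, and the supersolution property gives
$p_i+\kappa/y_{\e,i}\ge f_i(y_\e,\ell)$. If $y_{\e,i}\ge\e$, then
$p_i\ge f_i(y_\e,\ell)-\e$. If $y_{\e,i}<\e$, then $x_{\e,i}\ge0$ gives
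$p_i\ge c_0-1\ge f_i(y_\e,\ell)$. So again $p+D\vphi(x_\e)>f(x_\e,\ell)$ for small
$\e$. We obtain \eqref{subtract} with right side $E+\kappa\op\Theta(y_\e,\ell)$,
which is at most
\[
C\big(|x_\e-y_\e|^2/\e+|x_\e-y_\e|+\kappa\big)\to0 .
\]
Since $\limsup[u(x_\e,j)-v(y_\e,j)]\le g(x_0,j)$ for every $j$, \eqref{goal} follows.

(c) Let $\vphi$ touch $(v+v_0)(\cdot,\ell)$ strictly from below at $x_0\in S$. For a
small closed ball $N\subset S$ about $x_0$, let $(x_\e,y_\e)$ maximize
$\vphi(x)-v(x,\ell)-v_0(y,\ell)-|x-y|^2/(2\e)$ over $N\times N$. As above,
$x_\e,y_\e\to x_0$, $|x_\e-y_\e|^2/\e\to0$ and
$v(x_\e,\ell)+v_0(y_\e,\ell)\to\vphi(x_0)$. Lemma~\ref{lem-CI} provides the closed
subjets $(D\vphi(x_\e)-p,D^2\vphi(x_\e)-A)$ of $v$ and $(p,B)$ of $v_0$. Adding the
supersolution inequalities gives $D\vphi(x_\e)\ge f(x_\e,\ell)$ and
\[
F_\ell\big(x_\e,v(x_\e)+v_0(y_\e),D\vphi(x_\e),D^2\vphi(x_\e)\big)
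\ge-E\ge-C|x_\e-y_\e|^2/\e .
\]
Let $\e\to0$.
\end{proof}

We also need Perron's method \cite{Ishii,IK} in a form that produces monotone
solutions. It requires no comparison principle, and it applies to \eqref{qvi0} as
the case $f=0$.

\begin{lem}\label{lem-Perron}
Let $G$ be $\bar S$ or $K_R$. Let $\bar u:G\times\M\to\rr$ be usc and nondecreasing,
and let $\bar u_*$ be a supersolution of \eqref{qvi}. If some subsolution lies below
$\bar u$, then there is a largest one, and it is a monotone solution on $G$.
\end{lem}

\begin{proof}
Let $u$ be the supremum of all subsolutions below $\bar u$. Then $u^*$ is a
subsolution below $\bar u$, so $u=u^*$.

\emph{Step 1: $u$ is nondecreasing.} The function
$\tilde u(x,\al)=\max_{0\le y\le x}u(y,\al)$ is usc, and $u\le\tilde u\le\bar u$.
Let $\vphi$ touch $\tilde u(\cdot,\ell)$ from above at $x_0$, with
$D\vphi(x_0)>f(x_0,\ell)\ge0$. Suppose that the maximum defining
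$\tilde u(x_0,\ell)$ is attained at some $y\ne x_0$. Then $\tilde u(\cdot,\ell)$ is
constant on the segment $[y,x_0]$, so $D\vphi(x_0)\cdot(y-x_0)\ge0$, which is
impossible. Hence $\vphi$ touches $u(\cdot,\ell)$ at $x_0$. As
$\tilde u(x_0,j)\ge u(x_0,j)$ for $j\ne\ell$, the subsolution inequality for $u$
implies that for $\tilde u$. By maximality, $u=\tilde u$.

\emph{Step 2: $u_*$ is a supersolution.} Suppose that $\vphi$ touches
$u_*(\cdot,\ell)$ from below at $x_0\in G\cap S$ and that one of the required
inequalities fails. If $u_*(x_0,\ell)=\bar u_*(x_0,\ell)$, then $\vphi$ also touches
$\bar u_*(\cdot,\ell)$. Since $\bar u_*\ge u_*$ in the other regimes, the same
inequality would fail for $\bar u_*$. So $u_*(x_0,\ell)<\bar u_*(x_0,\ell)$.

For small $\delta>0$ put $\tilde\vphi=\vphi+\delta^3/8-\delta|x-x_0|^2$. On the ball
of radius $\delta$ about $x_0$ we have $\tilde\vphi<\bar u(\cdot,\ell)$. Moreover,
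the $\ell$th expression in \eqref{qvi} is negative on this ball when evaluated with
$\tilde\vphi$ in regime $\ell$ and $u$ in the other regimes, because
$u(x,j)\ge u_*(x_0,j)-o(1)$. On the outer half of the ball,
$\tilde\vphi<u(\cdot,\ell)$. Replace $u(\cdot,\ell)$ on the ball by
$\max\{u(\cdot,\ell),\tilde\vphi\}$. The $\ell$th subsolution inequality still
holds. The other inequalities persist, since raising $\xi_\ell$ does not increase
$F_j$ for $j\ne\ell$. The new subsolution lies below $\bar u$ and exceeds $u$ at
some points near $x_0$, a contradiction.
\end{proof}

Because $f\ge0$, every subsolution of \eqref{qvi0} is a subsolution of \eqref{qvi},
and every supersolution of \eqref{qvi} is a supersolution of \eqref{qvi0}. Adding a
nonnegative constant preserves supersolutions. Multiplication by a positive
constant preserves subsolutions and supersolutions of \eqref{qvi0}.

We say that \emph{the maximum principle holds for the weight $w$} if every
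subsolution $g$ of \eqref{qvi0} with $g\le Cw$ for some $C$ satisfies $g\le0$.

\begin{thm}\label{thm-comparison}
Assume {\rm(A1)--(A3)}, and let $w$ be a weight with $V\in O(w)$. The following are
equivalent.
\begin{itemize}
\item[\rm(i)] The maximum principle holds for $w$.
\item[\rm(ii)] $u\le v^+$ on $\bar S\times\M$ for every subsolution $u$ of
\eqref{qvi} bounded above by a multiple of $w$, and every supersolution $v$.
\end{itemize}
In this case every constrained viscosity solution $u\in O(w)$, monotone or not,
satisfies
\begin{equation}\label{unique}
u^*=V^*\ \text{ on }\bar S\times\M,\qquad u_*=V_*\ \text{ in }S\times\M ,
\end{equation}
and so $u=V$ almost everywhere. If \eqref{invariance} also holds, then $v^+$ can be
replaced by $v^-$ in {\rm(ii)}, and every solution in $O(w)$ equals $V$ in
$S\times\M$.
\end{thm}

\begin{proof}
A supersolution is nondecreasing and bounded near the origin, hence bounded below.
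So $(u-v^+)^*\le Cw$, and (i) implies (ii) by Lemma~\ref{lem-difference}(a).
Conversely, let $g\le Cw$ be a subsolution of \eqref{qvi0}. For each $c>0$ the
function $cg$ is a subsolution of \eqref{qvi}, so (ii) gives $cg\le(V_*)^+=V^*$.
Hence $g\le0$.

If $u\in O(w)$ is a solution, two applications of (ii) give
$u^*\le V^*\le(u_*)^+\le u^*$. Taking lower envelopes in $(u_*)^+=V^*$ gives
$u_*=V_*$ in $S$. Under \eqref{invariance} we use Lemma~\ref{lem-difference}(b) in
place of (a). In particular $V^*\le V_*$ in $S$, and \eqref{unique} gives $u=V$
there.
\end{proof}

We come to the main result. Let $\HH$ be the set of nonnegative monotone solutions
of \eqref{qvi0} on $\bar S$. It depends only on $b,\sigma,Q$ and $r$.

\begin{thm}\label{thm-main}
Assume {\rm(A1)--(A3)}, and let $w$ be a weight with $V\in O(w)$.
\begin{itemize}
\item[\rm(a)] $V^*$ is the only monotone solution of \eqref{qvi} in $O(w)$ if and
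only if
\begin{equation}\label{Liouville}
\HH\cap O(w)=\{0\}.
\end{equation}
If \eqref{Liouville} fails, there are infinitely many monotone solutions in $O(w)$.
\item[\rm(b)] If \eqref{Liouville} holds, then the relation
\begin{equation}\label{Riesz}
h\le u\le h+V^*
\end{equation}
defines an order-preserving bijection $h\mapsto u$ from $\HH$ onto the set of all
monotone solutions of \eqref{qvi}, with no restriction on their growth.
\item[\rm(c)] If \eqref{Liouville} and \eqref{invariance} hold, then $V$ is
continuous on $\bar S\times\M$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1.} Every $h\in\HH$ has a monotone solution $u$ satisfying
\eqref{Riesz}. Indeed, $h+V^*$ is usc and nondecreasing. Its lower envelope in $S$
is $h_*+V_*$, because the lower envelope of a nondecreasing function is its limit
along $x-\e\one$. By Lemma~\ref{lem-difference}(c) this envelope is a supersolution
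of \eqref{qvi}. Since $h$ is a subsolution of \eqref{qvi}, Lemma~\ref{lem-Perron}
provides $u$.

If $0\ne h\in\HH\cap O(w)$, apply this to $ch$ for $c>0$. The resulting solutions
belong to $O(w)$. At a point where $h>0$ they tend to infinity with $c$, so
infinitely many of them are distinct.

\emph{Step 2.} From now on assume \eqref{Liouville}. We claim that
\begin{equation}\label{claim}
\begin{gathered}
\text{if $u\in O(w)$ is a monotone solution of \eqref{qvi}, and $g$ is a}\\
\text{subsolution of \eqref{qvi0} with $g\le u+C$, then $g\le0$.}
\end{gathered}
\end{equation}
Enlarge $C\ge0$ so that $u+C\ge0$. The function $u_*+C$ is a supersolution of
\eqref{qvi0}. By Lemma~\ref{lem-Perron}, the largest subsolution $h$ of
\eqref{qvi0} below $u+C$ is a monotone solution. It dominates $g$. It also
dominates $0$, which is a subsolution by Theorem~\ref{thm-existence}. Thus
$h\in\HH\cap O(w)$, so $h=0$ and \eqref{claim} follows.

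Let $u_1,u_2$ be monotone solutions of \eqref{qvi} with $u_1\in O(w)$. By
Lemma~\ref{lem-difference}(a), $(u_1-u_2)^*$ is a subsolution of \eqref{qvi0}. It is
at most $u_1+C$, since $u_2$ is bounded below. Hence $u_1\le u_2$ by \eqref{claim}.
This completes the proof of (a). It also shows that every monotone solution is at
least $V^*$.

\emph{Step 3.} Let $u$ be any monotone solution of \eqref{qvi}. Since
$u\ge V^*\ge0$, both $0$ and $(u-V^*)^*$ are subsolutions of \eqref{qvi0} below $u$.
By Lemma~\ref{lem-Perron}, the largest such subsolution $h$ belongs to $\HH$, and it
satisfies \eqref{Riesz}.

Now let two pairs $(h_1,u_1)$ and $(h_2,u_2)$ satisfy \eqref{Riesz}. If
$h_1\le h_2$, then $(u_1-u_2)^*\le V^*$. By \eqref{claim} with $u=V^*$, we get
$u_1\le u_2$. Conversely, if $u_1\le u_2$, then $(h_1-h_2)^*\le V^*$.
Lemma~\ref{lem-difference}(a) with $f=0$ and \eqref{claim} then give $h_1\le h_2$.
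So $h$ and $u$ determine each other and the order is preserved. With Step 1, this
proves (b).

\emph{Step 4.} Under \eqref{invariance}, Lemma~\ref{lem-difference}(b) shows that
$V^*-(V_*)^-$ is a subsolution of \eqref{qvi0}. It lies between $0$ and $V^*$, so it
vanishes by \eqref{claim}. This proves (c).
\end{proof}

\section{Viscosity Solution: Sharp Growth Conditions}\label{sect-growth}

We now express these criteria through the coefficients. The maximum principle for
$w$ implies \eqref{Liouville}. Each uniqueness statement below is proved through the
maximum principle, so it holds for all solutions in the sense of \eqref{unique}.
Each nonuniqueness statement produces monotone solutions.

\begin{prop}\label{prop-Lyapunov}
Let $\Psi>0$ be continuous on $\bar S\times\M$ and a supersolution of \eqref{qvi0}.
If
\[
\liminf_{R\to\infty}\ \max_{|x|_\infty=R,\ \al\in\M}\frac{w(x,\al)}{\Psi(x,\al)}=0,
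\]
then the maximum principle holds for $w$.
\end{prop}

\begin{proof}
Let $g\le Cw$ be a subsolution of \eqref{qvi0}, and let $\delta>0$. By
Lemma~\ref{lem-difference}(a) with $f=0$, the function $\tilde g=g-\delta\Psi$ is a
subsolution. There are arbitrarily large $R$ for which $\tilde g\le0$ on
$\{|x|_\infty=R\}$. Fix one, and let $\eta>0$.

Suppose that $\tilde g(x,\al)-\eta\one\cdot x$ has a positive maximum over
$\bar K_R\times\M$, at $(\hat x,\ell)$. Then $\hat x\in K_R$ and
$\sum_jq_{\ell j}\tilde g(\hat x,j)\le0$. The affine test function has gradient
$\eta\one>0$, so $r\tilde g(\hat x,\ell)\le\eta\,b(\hat x,\ell)\cdot\one$. Whether or
not the maximum is positive, we get $\tilde g\le C_R\eta$ on $K_R$. Let $\eta\to0$,
then $R\to\infty$, and then $\delta\to0$.
\end{proof}

The next theorem shows exactly how far the bounds in \eqref{SZ-cond} can be relaxed.

\begin{thm}\label{thm-integral}
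Let $\rho:[0,\infty)\to(0,\infty)$ be $C^1$ with bounded derivative, and put
$I(R)=\int_0^Rds/\rho(s)$. Consider models satisfying {\rm(A1)--(A3)} and
\begin{equation}\label{envelope}
b(x,\al)\cdot\one\le\rho(\one\cdot x),\qquad|\sigma(x,\al)'\one|\le\rho(\one\cdot x).
\end{equation}
\begin{itemize}
\item[\rm(a)] Suppose that $\limsup_{R\to\infty}I(R)/\log R=\infty$. In every such
model with $V$ of polynomial growth, each solution of polynomial growth satisfies
\eqref{unique}.
\item[\rm(b)] Otherwise, for any $n,Q,r$, there is such a model with globally
Lipschitz coefficients in which $V$ has linear growth and \eqref{qvi} has infinitely
many monotone solutions of polynomial growth.
\end{itemize}
\end{thm}

\begin{proof}
Let $L>0$ bound $|\rho'|$, and write $s=\one\cdot x$.

(a) Put $\Psi=e^{\lambda I(s)}$ with $\lambda>0$. Its first two derivatives in $s$
are $\lambda\Psi/\rho$ and $(\lambda^2-\lambda\rho')\Psi/\rho^2$. By
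\eqref{envelope},
\[
\op\Psi\le\big(\lambda+\tfrac12(\lambda^2+\lambda L)\big)\Psi\le r\Psi
\]
for small $\lambda$. On $\{|x|_\infty=R\}$ we have $\Psi\ge e^{\lambda I(R)}$, and
$\liminf_RR^\ga e^{-\lambda I(R)}=0$ for every $\ga$. Apply
Proposition~\ref{prop-Lyapunov} and Theorem~\ref{thm-comparison}.

(b) Put $c=\min\{1,r/L\}$, and take $f=\one$, $\sigma=0$ and $b=c\rho(s)\one/n$. The
zero control is admissible, and $V\le s+\rho(0)/r$ by
Proposition~\ref{prop-verification}. The function $h=e^{rI(s)/c}$ is increasing, has
polynomial growth, and satisfies $\op h=rh$. If $\vphi$ touches $h$ from above at a
point of $\bar S$, then $D\vphi\ge Dh$ there. Since $b\ge0$, the subsolution
inequality holds at that point. So $h\in\HH$, and Theorem~\ref{thm-main}(a) applies.
\end{proof}

\begin{rem}
If $\rho(s)=o(s)$, the condition in (a) holds. Moreover $V$ then has linear growth,
by Proposition~\ref{prop-verification} with an affine $\Phi$. Under \eqref{SZ-cond}
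the proof gives uniqueness in every class $O(e^{\lambda\one\cdot x})$ with
$\lambda>0$ and $\lambda\kappa_0+\frac12\lambda^2\kappa_0^2<r$. The exponential
function here is the one behind the transformation in \cite[Lemma 5.1]{SZ}.
\end{rem}

The next criterion lets the drift offset the noise, and lets one regime offset
another. For $c\in\rr^m$, let $\Lambda(c)$ be the largest real eigenvalue of
$Q+\diag(c)$. By the Perron--Frobenius theorem it is also the largest real part of
an eigenvalue.

\begin{cor}\label{cor-matrix}
Let $\ga>1$ and $s=1+\one\cdot x$. Suppose that $\Lambda(c)<r$ and that, for all
large $s$,
\[
\ga\,\frac{b(x,\al)\cdot\one}{s}
+\frac{\ga(\ga-1)}2\,\frac{|\sigma(x,\al)'\one|^2}{s^2}\le c_\al,\qquad\al\in\M .
\]
Then $V$ has linear growth, and its finiteness need not be assumed. Every solution
in $O(s^{\ga'})$ with $1\le\ga'<\ga$ satisfies \eqref{unique}.
\end{cor}

\begin{proof}
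The vector $\xi=\int_0^\infty e^{-rt}e^{t(Q+\diag(c))}(1,\dots,1)'dt$ is positive and
satisfies $(Q+\diag(c))\xi\le r\xi$. Hence $\Psi=\xi_\al s^\ga+C$ satisfies
$\op\Psi\le r\Psi$ on $\bar S$ for large $C$. By concavity of $t\mapsto t^{1/\ga}$,
the function $\Psi^{1/\ga}$ satisfies the same inequality. Its partial derivatives
are bounded below by a positive constant, and $f$ is bounded. So
Proposition~\ref{prop-verification} gives $V\le C\Psi^{1/\ga}$. Now apply
Proposition~\ref{prop-Lyapunov} and Theorem~\ref{thm-comparison}.
\end{proof}

\begin{exm}
Consider the competitive Lotka--Volterra model
\[
b_i=x_i\Big(\mu_i(\al)-\sum_ja_{ij}(\al)x_j\Big),\qquad\sigma_i=x_i\nu_i(\al),
\qquad a_{ij}\ge0,\quad a_{ii}>0,
\]
with row vectors $\nu_i(\al)$. The uncontrolled components are positive and dominated
by geometric Brownian motions, so $Z=0$ is admissible. We have
$b\cdot\one\le Cs-s^2/C$ and $|\sigma'\one|\le Cs$. Thus Corollary~\ref{cor-matrix}
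applies for every $\ga$, and \eqref{invariance} holds. The value function is
continuous on $\bar S$, has linear growth, and coincides in $S$ with every solution
of polynomial growth. This model is not globally Lipschitz, and in general it
violates \eqref{SZ-cond}. \hfill$\Box$
\end{exm}

Finally, suppose that the coefficients are positively homogeneous:
\begin{equation}\label{homogeneous}
b(tx,\al)=tb(x,\al),\qquad\sigma(tx,\al)=t\sigma(x,\al),\qquad t>0 .
\end{equation}
Let $U_R$ be the largest subsolution of \eqref{qvi0} on $K_R$ that is bounded above
by $1$. By Lemma~\ref{lem-Perron} it is a monotone solution on $K_R$, and
$0\le U_R\le1$. Define
\begin{equation}\label{critical}
\chi(R)=\max_\al U_R(\one,\al)\quad(R>1),\qquad
\ga_*=\sup_{R>1}\frac{-\log\chi(R)}{\log R}\in[0,\infty].
\end{equation}

\begin{thm}\label{thm-homogeneous}
Assume {\rm(A1)--(A3)} and \eqref{homogeneous}. Let $w=1+|x|^\ga$ with
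$0\le\ga<\infty$, and suppose that $V\in O(w)$. If $\ga<\ga_*$, every solution of
\eqref{qvi} in $O(w)$ satisfies \eqref{unique}. If $\ga\ge\ga_*$, there are
infinitely many monotone solutions in $O(w)$.
\end{thm}

\begin{proof}
\emph{Step 1.} By \eqref{homogeneous}, the system \eqref{qvi0} is invariant under
dilations, so $U_{tR}(tx)=U_R(x)$. Let $R,t>1$. On $K_R$, monotonicity gives
$U_{Rt}\le\max_\al U_{Rt}(R\one,\al)=\chi(t)$. By maximality of $U_R$, we get
$U_{Rt}\le\chi(t)U_R$ on $K_R$. Hence $\chi(Rt)\le\chi(R)\chi(t)$. By Fekete's
lemma, the supremum in \eqref{critical} is also the limit as $R\to\infty$.

\emph{Step 2.} Let $\ga<\ga_*$, and let $g\le Cw$ be a subsolution of \eqref{qvi0}.
For $R>1$, maximality gives $g\le CR^\ga U_R$ on $K_R$. If $x\le t\one$ and
$1\le t<R$, then
\[
g(x,\al)\le CR^\ga\chi(R/t)\to0\qquad\text{as }R\to\infty .
\]
So the maximum principle holds for $w$, and Theorem~\ref{thm-comparison} applies.

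\emph{Step 3.} Let $\ga_*<\infty$. By Theorem~\ref{thm-main}(a), it remains to find
a nonzero element of $\HH\cap O(1+|x|^{\ga_*})$. Put $a(R)=R^{\ga_*}\chi(R)$, so that
$1\le a(R)\le R^{\ga_*}$. There are $R_k\to\infty$ and $C$ with
\[
a(R)\le Ca(R_k)\qquad\text{for }1<R\le R_k .
\]
If $a$ is bounded, any sequence will do. Otherwise choose $R_k\in(1,k]$ with
$a(R_k)\ge\frac12\sup_{(1,k]}a$.

The functions $h_k=U_{R_k}/\chi(R_k)$ are nonnegative monotone solutions of
\eqref{qvi0} on $K_{R_k}$. They satisfy $\max_\al h_k(\one,\al)=1$ and
\[
\max_\al h_k(t\one,\al)=\frac{\chi(R_k/t)}{\chi(R_k)}
=t^{\ga_*}\frac{a(R_k/t)}{a(R_k)}\le Ct^{\ga_*},\qquad1\le t<R_k .
\]
By monotonicity they are locally uniformly bounded. Along a subsequence they
converge at all rational points $y\in S$, to a nondecreasing function $h_0$. Put
$h(x,\al)=\inf_{y>x}h_0(y,\al)$. Monotonicity shows that the upper half-relaxed limit
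of $h_k$ on $\bar S$ is $h$. It also shows that the lower half-relaxed limit in $S$
is $\sup_{y<x}h_0(y,\al)=h_*(x,\al)$. By stability, $h\in\HH$. Finally,
$h\le C(1+|x|^{\ga_*})$ and $\max_\al h(\one,\al)\ge1$.
\end{proof}

\begin{exm}
Let $b_i=\mu_i(\al)x_i$ and $\sigma_i=x_i\nu_i(\al)$, with $Q$ irreducible. Put
\[
\lambda_i(\ga)=\Lambda\Big(\ga\mu_i(\cdot)+\tfrac12\ga(\ga-1)|\nu_i(\cdot)|^2\Big).
\]
Assume that, for each $i$, $\lambda_i(1)<r$ and $\nu_i(\al)\ne0$ for some $\al$. The
zero control is admissible. Let $\eta^i>0$ be a Perron vector for $\lambda_i(1)$.
Proposition~\ref{prop-verification} with $\Phi=C\sum_i\eta^i_\al x_i$ shows that $V$
has linear growth.

The Perron eigenvalue dominates every diagonal entry, so $\lambda_i(\ga)\to\infty$.
Let $\ga_i$ be the smallest root of $\lambda_i(\ga)=r$ in $(1,\infty)$, with Perron
vector $\xi^i>0$. Then $h_i(x,\al)=\xi^i_\al x_i^{\ga_i}$ satisfies $\op h_i=rh_i$.
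At a boundary point, $F_\al$ involves only derivatives along the open face containing
that point. On that face $h_i$ is smooth and solves the same equation, so the
subsolution inequality holds there. Thus $h_i\in\HH$. On the other hand,
Proposition~\ref{prop-Lyapunov} applies with $\Psi=1+\sum_ih_i$ and $w=1+|x|^\ga$
whenever $\ga<\min_i\ga_i$. Therefore
\[
\ga_*=\min_i\ga_i\in(1,\infty).
\]
For $\ga\ge1$, uniqueness in $O(1+|x|^\ga)$ holds exactly when $\ga<\min_i\ga_i$. It
holds in the class of linear growth and fails in the class of polynomial growth. In
particular, the uniqueness asserted in \cite[Example 4.4]{SZ} requires a restriction
on growth. \hfill$\Box$
\end{exm}

\section{Conclusions and Remarks}\label{sect-remarks}

Under (A1)--(A3), uniqueness of monotone solutions of \eqref{qvi} in a growth class
containing $V$ is equivalent to a Liouville property of the zero-yield system. When
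that property holds, the zero-yield system parametrizes all monotone solutions. This
reduction gives a sharp replacement for \eqref{SZ-cond} and the critical exponent
for homogeneous models.

Local Lipschitz continuity up to $\partial S$ was used in Lemma~\ref{lem-difference}.
The squared Bessel model of \cite[Example 5.7]{SZ} has two solutions of linear
growth, although it satisfies \eqref{envelope} with $\rho(s)=2\sqrt{1+s}$. By
Theorem~\ref{thm-integral}, coefficients of this growth cause no loss of uniqueness
under (A1)--(A3). That model falls outside our assumptions at the origin, where its
diffusion coefficient is not Lipschitz. We have not treated such coefficients, nor
yields that change sign. It would be of interest to find exact criteria in these
cases.

\end{document}
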